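# A Singular Value Criterion for Uniform Convergence of Relaxation-Based Two-Level Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In relaxation-based algebraic multigrid, an idealized two-level cycle with memory converges exactly as fast as compatible relaxation. We study how fast this can be made, given the error propagator $T$ and the number $m$ of coarse variables. Let $\beta$ be the minimum, over $|\omega|\le1$, of the $(m+1)$-st smallest singular value of $I-\omega T$. The iteration count, measured by the summed norms of the error propagators, is always at least $1/\beta$. If $T$ is a contraction in the chosen inner-product norm, suitable transfer operators, in general dense, attain this bound up to an absolute constant. For arbitrary $T$ we prove an upper bound depending only on $\beta$ and $\|T\|$. It is exponential in $\beta^{-2}$, and this is unavoidable. A bounded family of relaxations therefore admits uniformly convergent two-level methods if and only if $\beta$ stays away from zero. These results assume exact coarse solves, need neither symmetry nor diagonalizability, and also hold for classical Petrov–Galerkin cycles. For Euclidean contractions with a nearest-neighbor lattice stencil we construct sparse transfer operators. Up to factors depending on the lattice dimension, they match any method with equally local coarse variables in both coarse size and iteration count.

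**Key words.** algebraic multigrid, two-grid theory, nonsymmetric, compatible relaxation, memory, optimal transfer operators

**AMS subject classifications.** 65F10, 65N55, 15A60

## 1. Introduction

Algebraic multigrid (AMG) pairs an inexpensive relaxation with a coarse problem that removes the error which relaxation leaves behind [2]. Its most basic design question is how much a coarse space of prescribed dimension can achieve. For Hermitian positive definite systems the answer is known. The best coarse space consists of the slowest eigenvectors of the symmetrized relaxation, and the first omitted eigenvalue determines the convergence factor [4, 5, 6].

For nonsymmetric systems, Ali et al. [7] analyzed transfer operators built from left and right eigenvectors. Krzysik et al. [8] proved that these minimize the norm of one cycle, in norms defined by a diagonalization of the relaxation. Nabben and Rooch [10] found the operators that minimize the one-cycle norm in an arbitrary inner product, among those whose coarse correction is orthogonal in the sense of [9]. For a non-normal iteration, however, the norm of one cycle does not determine the number of cycles needed.

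The relaxation-based theory of Moussa and Kahl [1] makes this distinction central. Consider $Ax=b$ and the relaxation

$$x^{(\ell+1)}=x^{(\ell)}+M(b-Ax^{(\ell)}),\qquad \widehat A=MA,\qquad T=I-\widehat A,$$

with $A,M\in\mathbb C^{n\times n}$ nonsingular. Fix the number $m$ of coarse variables, $1\le m<n$. *Transfer operators* are matrices $P\in\mathbb C^{n\times m}$ and $Q\in\mathbb C^{n\times(n-m)}$, with duals defined by

$$\begin{bmatrix}P^\dagger\\ Q^\dagger\end{bmatrix}=\begin{bmatrix}P&Q\end{bmatrix}^{-1}.$$

We write $\mathcal Q=QQ^\dagger$. Every projection of rank $n-m$ has this form.

The semi-Markovian cycle of [1] uses one coarse solve and interpolates from the history of $k$ relaxation steps. Its error propagator is that of compatible relaxation [3],

$$E_k=Q(Q^\dagger TQ)^kQ^\dagger=(\mathcal QT)^k\mathcal Q. \tag{1.1}$$

How fast $E_k$ can be made to decay is left open in [1]. That paper observes that the memory terms vanish for the eigenvector construction, and takes this as support for its optimality.

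The spectral radius cannot settle the question. Pole assignment makes $Q^\dagger TQ$ stable as soon as $m$ reaches the largest geometric multiplicity of an unstable eigenvalue [11, 12, 13], but it gives no control of transient growth. We therefore use the *iteration count*

$$\mathcal W=\sum_{k\ge0}\|E_k\|,\qquad \mathcal W_*=\inf_{P,Q}\mathcal W .$$

It equals $1/(1-\rho)$ if $\|E_k\|=\rho^k$. In general, some $k\le2\mathcal W$ satisfies $\|E_k\|\le1/2$, and then $\|E_{jk}\|\le2^{-j}$ for all $j\ge1$. Norms are Euclidean. Any other inner product reduces to this one by a similarity transformation of $T$.

Let $s_1\le s_2\le\cdots$ denote singular values in increasing order, and set

$$\widehat A(\omega)=I-\omega T,\qquad \beta=\min_{|\omega|\le1}s_{m+1}\big(\widehat A(\omega)\big)\in[0,1],\qquad \tau=\max\{1,\|T\|\}.$$

**Theorem 1.1.** *Let $c=1/25000$. There are absolute constants $C,c'>0$ such that the following holds.*

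*(a) All transfer operators satisfy $\mathcal W\ge1/\beta$.*

*(b) If $\|T\|\le1$ and $\beta>0$, then for each $t\in(0,1]$ there are transfer operators with*
$$\|E_k\|\le\sqrt{1+t}\,(1-ct\beta)^k\qquad(k\ge0).$$
*They can be chosen real if $T$ is real. In particular,*
$$\frac1\beta\le\mathcal W_*\le\frac{\sqrt2}{c\,\beta}.$$

*(c) For any $T$ with $\beta>0$ there are transfer operators with*
$$\|E_k\|\le e^{C\tau^2/\beta^2}\Big(1-\frac{\beta}{5\tau}\Big)^k\qquad(k\ge0).$$

*(d) For $m=1$ there are diagonal matrices with $\|T\|\le3$, arbitrarily small $\beta>0$, and $\mathcal W_*\ge\frac15e^{c'/\beta^2}$.*

Parts (a) and (c) immediately give a criterion for robustness.

**Corollary 1.2.** *Consider a family of pairs $(T,m)$, of arbitrary sizes, with $\sup\|T\|<\infty$. Transfer operators satisfying $\|E_k\|\le K\rho^k$, with $K<\infty$ and $\rho<1$ common to the family, exist if and only if $\inf\beta>0$.*

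Part (b) covers Kaczmarz relaxation for every nonsingular $A$, sufficiently damped Richardson relaxation when $A+A^H$ is positive definite, and convergent SOR in the energy norm of a positive definite matrix.

The difficulty in the upper bounds is that $\beta$ allows a different slow subspace at each $\omega$, and these subspaces may together span $\mathbb C^n$. The same $m$ coarse variables must handle all of them, with bounds independent of $n$ and $m$.

With no coarse variables, (b) corresponds to Wei's quantitative Gearhart–Prüss theorem [15]. We borrow from [15, 16] the Fourier analysis of a windowed trajectory. Modifying the norm to expose decay is familiar from hypocoercivity [17]. The proof of (c) uses Hörmander's $\bar\partial$ approach to corona problems [18, 19].

Section 2 relates (1.1) to the various two-level cycles, proves (a), and prepares the tools. Section 3 proves (b), (c) and (d). Section 4 compares the result with the eigenvector construction and builds sparse transfer operators.

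## 2. Problem Reduction

### 2.1. The Two-Level Cycles

We recall the cycles of [1]. With $X=Q^\dagger TQ$, the errors $e^{(\ell)}=x-x^{(\ell)}$ satisfy

$$Q^\dagger e^{(\ell+1)}=XQ^\dagger e^{(\ell)}+Q^\dagger TP\,P^\dagger e^{(\ell)}.$$

Interpolating by this recursion amounts to running a reduced-order observer [14]. Iterating it and using $e^{(\ell)}=e^{(k)}+x^{(k)}-x^{(\ell)}$ gives

$$e^{(k)}=P_kP^\dagger e^{(k)}+f_k+E_ke^{(0)},$$

where

$$P_k=P+Q\sum_{\ell=0}^{k-1}X^\ell Q^\dagger TP,\qquad f_k=Q\sum_{\ell=0}^{k-1}X^\ell Q^\dagger TPP^\dagger\big(x^{(k)}-x^{(k-1-\ell)}\big).$$

Given a restriction $R\in\mathbb C^{m\times n}$, the non-Markovian cycle solves $R\widehat AP_ky=R(x^{(k+1)}-x^{(k)}-\widehat Af_k)$ and adds $P_ky+f_k$ to $x^{(k)}$. Its propagator is

$$\big[I-P_k(R\widehat AP_k)^{-1}R\widehat A\big]E_k. \tag{2.1}$$

The ideal restriction $R=P^\dagger\widehat A^{-1}$ satisfies $R\widehat AQ=0$, and (2.1) then reduces to $E_k$.

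The classical coarse correction $I-P(R\widehat AP)^{-1}R\widehat A$ is always a projection of rank $n-m$, and it equals $\mathcal Q$ for the ideal restriction. The classical cycle $E_{\rm TG}=\mathcal QT$ satisfies $E_{\rm TG}^{k+1}=E_kT$, so our upper bounds apply to it too. Memory obtains with one coarse solve what this cycle obtains with $k+1$. For classical cycles with $q$ relaxation steps, replace $T$ by $T^q$ in Theorem 1.1.

### 2.2. Reduction to a Change of Norm

Suppose $\mathcal W<\infty$, and let $|\omega|\le1$ and $x\in\ker P^\dagger$. The series $\sum_k\omega^kE_k\widehat A(\omega)x$ telescopes to $x$. Hence

$$\|x\|\le\mathcal W\,\|\widehat A(\omega)x\|\qquad(x\in\ker P^\dagger). \tag{2.2}$$

This subspace has codimension $m$, so the Courant–Fischer principle proves Theorem 1.1(a). Similarly, $E_{\rm TG}$ agrees with $T$ on $\ker(P^\dagger T)$, and the Neumann series of $(I-\omega E_{\rm TG})^{-1}$ gives $\sum_k\|E_{\rm TG}^k\|\ge1/\beta$.

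For the upper bounds we construct a norm $\|x\|_H^2=x^HHx$.

**Lemma 2.1.** *Let $H$ be positive definite with condition number at most $K^2$. If $\|Tx\|_H\le\rho\|x\|_H$ on a subspace of codimension at most $m$, there are transfer operators with $\|E_k\|\le K\rho^k$.*

*Proof.* Let $\mathcal Q$ be the $H$-orthogonal projection onto an $(n-m)$-dimensional part of that subspace. Then (1.1) gives $\|E_k\|_H\le\rho^k$. ∎

### 2.3. Slow Modes

Singular subspaces can jump as $\omega$ varies, so we use a soft cutoff. Let $w$ be Bohman's window [20], the self-convolution of $\sqrt2\cos(\pi s)\mathbf 1_{|s|\le1/2}$. It is even, takes values in $[0,1]$, and vanishes for $|s|\ge1$. By Plancherel's theorem,

$$w(s)=\int e^{is\xi}\,d\mu(\xi),\qquad \int\xi^2\,d\mu=\pi^2,\qquad \int|\xi|\,d\mu\le\pi, \tag{2.3}$$

for a symmetric probability measure $\mu$. Thus $w$ is $\pi$-Lipschitz, and $w(s)^2\ge2w(s)-1\ge1-\pi^2s^2$.

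For a possibly rectangular matrix $G$ and $\gamma>0$, put $S_\gamma(G)=w\big((G^HG)^{1/2}/\gamma\big)$. This is a positive semidefinite contraction. Its rank is at most the number of eigenvalues of $(G^HG)^{1/2}$ below $\gamma$, and

$$S_\gamma(G)^2+\frac{\pi^2}{\gamma^2}G^HG\succeq I,\qquad \|S_\gamma(G)-S_\gamma(G')\|\le\frac\pi\gamma\|G-G'\|. \tag{2.4}$$

For the second inequality, note that $S_\gamma(G)$ is a diagonal block of $w(\mathcal D/\gamma)$, where $\mathcal D=\left[\begin{smallmatrix}0&G^H\\G&0\end{smallmatrix}\right]$. Now combine (2.3) with $\|e^{i\xi\mathcal D}-e^{i\xi\mathcal D'}\|\le|\xi|\,\|\mathcal D-\mathcal D'\|$.

Call $F\in\mathbb C^{m\times n}$, $m\le n$, a *factor* of $S\succeq0$ if $F^HF=S^2$. Factors can be chosen to vary slowly without any spectral gap.

**Lemma 2.2.**

*(i) If $F_0,F_1$ are factors of $S_0,S_1$, some unitary $V$ satisfies $\|VF_1-F_0\|\le\sqrt2\,\|S_1-S_0\|$.*

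*(ii) A $\Lambda$-Lipschitz path $S(\theta)$ of positive semidefinite contractions of rank at most $m$ has a $\sqrt2\Lambda$-Lipschitz path of factors.*

*(iii) If this path is $2\pi$-periodic, it has periodic factors with Lipschitz constant $\sqrt2\Lambda+1$. If also $S(-\theta)=\overline{S(\theta)}$, these can be chosen with real Fourier coefficients.*

*Proof.* (i) The singular value decomposition gives $n\times m$ isometries $U_j$ with $S_j=U_jF_j$. Replace $(U_1,F_1)$ by $(U_1V^H,VF_1)$, where $V$ is the Procrustes rotation that makes $\Gamma=U_0^HU_1$ positive semidefinite. Then

$$(U_0+U_1)^H(S_1-S_0)=(I+\Gamma)(F_1-F_0).$$

The claim follows from $\|(I+\Gamma)^{-1}(U_0+U_1)^H\|^2=2\|(I+\Gamma)^{-1}\|\le2$.

(ii) Start from any initial factor, align factors successively on a grid by (i), and interpolate linearly. Let the mesh size tend to zero and apply the Arzelà–Ascoli theorem.

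(iii) By (i), $F(2\pi)=e^{i\Xi}F(0)$ with $\Xi$ Hermitian and $\|\Xi\|\le\pi$. Replace $F(\theta)$ by $e^{-i\theta\Xi/2\pi}F(\theta)$. In the symmetric case, start from a real factor at $0$. Apply the analogous correction $e^{-i\theta\Xi/\pi}$ on $[0,\pi]$ to reach a real factor at $\pi$, and extend by $F(-\theta)=\overline{F(\theta)}$. ∎

## 3. Idealized Two-Level Constructions

### 3.1. Contractive

Let $\|T\|\le1$. Suppose that $F(\theta)$ is a $2\pi$-periodic matrix function with $n$ columns such that, for some $\Lambda\ge1$,

$$\|F\|\le1,\qquad \operatorname{Lip}F\le\Lambda,\qquad F(\theta)^HF(\theta)+\Lambda^2\widehat A(e^{i\theta})^H\widehat A(e^{i\theta})\succeq\tfrac9{10}I. \tag{3.1}$$

Thus $F(\theta)$ detects the modes that are slow at frequency $\theta$. We turn it into one constant matrix with the same number of rows by letting it act on the relaxation history.

Put $N=\lceil100\Lambda\rceil$ and $\eta=\pi\Lambda/N\le\pi/100$, and define

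$$\Psi(\theta)=\int F(\theta+\xi/N)\,d\mu(\xi)=\sum_{|j|<N}\Psi_je^{ij\theta},\qquad B=\sum_{|j|<N}\Psi_jT^{N-j}. \tag{3.2}$$

The sum is finite because $\Psi_j$ is $w(j/N)$ times the $j$-th Fourier coefficient of $F$. We have $\|\Psi\|\le1$, $\operatorname{Lip}\Psi\le\Lambda$ and $\|\Psi-F\|\le\eta$.

Let $\chi_\ell=w(\ell/N)/a$, where $a>0$ is chosen so that $\sum\chi_\ell^2=1$. Then

$$a^2\ge\sum_\ell\big(1-\pi^2\ell^2/N^2\big)_+\ge\frac{4N}{3\pi}-1\ge0.4N.$$

Finally, set

$$Z=\sum_{|\ell|<N}\chi_\ell^2\left[\sum_{i=0}^{2N+\ell-1}(T^i)^HT^i-\sum_{i=0}^{N+\ell-1}(BT^i)^HBT^i\right]. \tag{3.3}$$

**Proposition 3.1.** *These matrices satisfy $-3NI\preceq Z\preceq2NI$ and $Z-T^HZT\succeq\frac12I-B^HB$.*

*Proof.* Identify a sequence $u\in\ell^2(\mathbb Z;\mathbb C^n)$ with $\sum u_\ell e^{i\ell\theta}$. Functions of $\theta$ then act by convolution, with operator norm equal to their supremum norm. Fix a unit vector $x$.

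The vectors $BT^ix$, $0\le i<p$, are entries of the convolution of $\Psi$ with the finite sequence $(T^jx)_{0\le j<p+2N}$. Therefore $\sum_{i<p}\|BT^ix\|^2\le p+2N$. Since $\sum\ell\chi_\ell^2=0$, both bounds on $Z$ follow.

Now let $u_\ell=T^{2N+\ell}x$ for $|\ell|<2N$, and $u_\ell=0$ otherwise. Then $\|u\|\le2\sqrt N$, $\|\chi u\|\le1$, and $(\Psi u)_\ell=BT^{N+\ell}x$ for $|\ell|<N$. Telescoping (3.3) gives

$$x^H(Z-T^HZT)x=1-\|Bx\|^2-\big(\|\chi u\|^2-\|\chi\Psi u\|^2\big). \tag{3.4}$$

It remains to bound the bracket by $1/2$.

Conjugating $\Psi$ by the multiplier $e^{i\xi\ell/N}$ translates its symbol by $\xi/N$. By (2.3), this gives $\|\Psi\chi-\chi\Psi\|\le\eta/a$. Consequently

$$\|F\chi u\|\le\|\chi\Psi u\|+\eta+\eta\|u\|/a\le\|\chi\Psi u\|+4.2\eta.$$

Since $\|F\chi u\|\le1$, it follows that $\|F\chi u\|^2\le\|\chi\Psi u\|^2+8.4\eta$.

The sequence $\widehat A(e^{i\theta})\chi u$ has entries $(\chi_\ell-\chi_{\ell-1})u_\ell$. At most $2N$ of them are nonzero, and each has norm at most $\pi/(Na)$. Hence $\Lambda^2\|\widehat A(e^{i\theta})\chi u\|^2\le5\eta^2$. Applying (3.1) to $\chi u$ and using Parseval's identity yields

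$$\|\chi u\|^2-\|\chi\Psi u\|^2\le0.1+8.4\eta+5\eta^2<\tfrac12.\qquad∎$$

For $t\in(0,1]$ define

$$H=I+\frac{t}{5N}(Z+3NI),\qquad\text{so that}\qquad I\preceq H\preceq(1+t)I. \tag{3.5}$$

Since $I-T^HT\succeq0$, every $x\in\ker B$ satisfies

$$\|x\|_H^2-\|Tx\|_H^2\ge\frac t{10N}\|x\|^2\ge\frac t{20N}\|x\|_H^2.$$

Thus

$$\|Tx\|_H\le\Big(1-\frac t{40N}\Big)\|x\|_H\qquad(x\in\ker B). \tag{3.6}$$

To prove Theorem 1.1(b), apply Lemma 2.2(iii) to $S_\beta(\widehat A(e^{i\theta}))$, which has rank at most $m$. By (2.4), the resulting factor has $m$ rows and satisfies (3.1) with $\Lambda=6/\beta$. Then $N\le601/\beta$, and $\ker B$ has codimension at most $m$. Lemma 2.1 and (3.6) give the stated bound. If $T$ is real, the $\Psi_j$ can be chosen real, and then so can $B$, $H$ and the transfer operators. ∎

### 3.2. General

Without contractivity, trajectories may grow and the whole disc matters. We now define the norm of $x$ as the least cost of writing it as $\widehat A(\omega)u(\omega)$ plus a correction with $m$ degrees of freedom at each $\omega$.

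Put $\epsilon=\beta/\tau\le1$, and let

$$D=\{|\omega|<1+\epsilon/2\},\qquad D'=\{1+\epsilon/3<|\omega|<1+\epsilon/2\}.$$

The letter $C$ denotes absolute constants that may change from line to line.

**Factors on the disc.** On $\overline D$ we have $s_{m+1}(\widehat A(\omega))\ge\beta/2$. Therefore $S(\omega)=S_{\beta/2}(\widehat A(\omega)^H)$ has rank at most $m$. It is $2\pi/\epsilon$-Lipschitz, and it vanishes for $|\omega|\le\epsilon/2$. Extend it to $\mathbb C$ by radial retraction onto $\overline D$.

Let $h=\epsilon/144$ and $\delta=1/16$. For $j\in\mathbb Z$, Lemma 2.2(ii) gives factors $F_j(\xi)$ of $S(\xi+ijh)$, $\xi\in\mathbb R$, with Lipschitz constant at most $\delta/h$. At each $\xi\in h\mathbb Z$, Lemma 2.2(i) gives a unitary $V_j(\xi)$ with

$$\|F_{j+1}(\xi)-V_j(\xi)F_j(\xi)\|\le\delta.$$

Write $V_j(\xi)^HV_j(\xi+h)=e^{i\Xi}$ with $\Xi$ Hermitian and $\|\Xi\|\le\pi$. The triangle inequality around a grid square gives $\|(e^{i\Xi}-I)F_j(\xi)\|\le4\delta$.

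Interpolate by $V_j(\xi+rh)=V_j(\xi)e^{ir\Xi}$ for $0\le r\le1$. Because $|e^{ir\phi}-1|\le|e^{i\phi}-1|$ for $|\phi|\le\pi$, we obtain on the whole line

$$\|F_{j+1}-V_jF_j\|\le7\delta,\qquad \operatorname{Lip}V_j\le\pi/h. \tag{3.7}$$

Let $\iota_j$ embed $\mathbb C^m$ as the first or second half of $\mathbb C^{2m}$, according to the parity of $j$. Let $\alpha(r)$ equal $0$ on $[0,1/3]$, equal $\pi/2$ on $[2/3,1]$, and be linear in between. For $\omega=\xi+i(j+r)h$, define

$$J=\cos\alpha\;\iota_j+\sin\alpha\;\iota_{j+1}V_j(\xi),\qquad \Pi=JJ^H,$$

$$F=\Pi\big(\cos\alpha\;\iota_jF_j(\xi)+\sin\alpha\;\iota_{j+1}F_{j+1}(\xi)\big).$$

The matrix $J$ is an isometry, so $\Pi$ is an orthogonal projection of rank $m$. Both $\Pi$ and $F$ are continuous across the horizontal lines and $C/\epsilon$-Lipschitz. For $|\omega|<h/3$, $\Pi$ is constant and $F=0$.

By (3.7), $\|F-JF_j\|\le7\delta$. Hence $\|F(\omega)y\|\ge\|S(\omega)y\|-8\delta\|y\|$, and (2.4) gives

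$$\tfrac12\|y\|\le\|F(\omega)y\|+\frac{2\pi}\beta\|\widehat A(\omega)^Hy\|\qquad(\omega\in D). \tag{3.8}$$

**Representations.** On $D$, set

$$\mathcal A=\begin{bmatrix}\beta^{-1}\widehat A(\omega)&F^H\end{bmatrix},\qquad \mathcal L=\mathcal A^H(\mathcal A\mathcal A^H)^{-1},\qquad \widetilde\Pi=\operatorname{diag}(I_n,\Pi),\qquad \mathcal K=\widetilde\Pi-\mathcal L\mathcal A.$$

By (3.8), $\|\mathcal L\|\le13$. Since $\mathcal A\widetilde\Pi=\mathcal A$, the matrix $\mathcal K$ is the orthogonal projection onto $\ker\mathcal A\cap\operatorname{range}\widetilde\Pi$. The standard formulas

$$d\mathcal L=-\mathcal L\,d\mathcal A\,\mathcal L+(I-\mathcal L\mathcal A)\,d\mathcal A^H\mathcal L^H\mathcal L,$$

$$d(\mathcal L\mathcal A)=\mathcal L\,d\mathcal A\,(I-\mathcal L\mathcal A)+(I-\mathcal L\mathcal A)\,d\mathcal A^H\mathcal L^H$$

show that $\mathcal L$ and $\mathcal K$, like $\mathcal A$, are $C/\epsilon$-Lipschitz.

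Write $\bar\partial=\partial/\partial\bar\omega$, taken in the sense of distributions. We say that $U=(u,v):D\to\mathbb C^n\times\mathbb C^{2m}$ *represents* $x\in\mathbb C^n$ if $U,\bar\partial U\in L^2(D)$ and

$$\widetilde\Pi U=U,\qquad \mathcal AU=x,\qquad \mathcal K\bar\partial U=0. \tag{3.9}$$

Differentiate the first two equations and use $I=(I-\widetilde\Pi)+\mathcal L\mathcal A+\mathcal K$. This gives

$$\bar\partial U=(\bar\partial\widetilde\Pi-\mathcal L\,\bar\partial\mathcal A)U.$$

The first $n$ columns of this coefficient vanish, because $\widehat A(\omega)$ is holomorphic. Thus, almost everywhere,

$$\|\bar\partial U(\omega)\|\le\frac C\epsilon\|v(\omega)\|,\qquad\text{and}\qquad \bar\partial U=0\ \text{ for }|\omega|<h/3. \tag{3.10}$$

In particular, $U$ is holomorphic near $0$. There $u(0)=\beta x$, and $v(0)$ lies in the $m$-dimensional space $\operatorname{range}\Pi(0)$.

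Let $\mathcal N$ be the span of the functions $\omega^{-j}y$ with $j\ge1$ and $y\in\mathbb C^n$. Define

$$|U|^2=\operatorname{dist}_{L^2(D')}(u,\mathcal N)^2+\|v\|_{L^2(D')}^2,\qquad \|x\|_H=\inf\{|U|:U\text{ represents }x\}.$$

We claim that

$$e^{-C/\epsilon^2}\|x\|\le\|x\|_H\le e^{C/\epsilon^2}\|x\|. \tag{3.11}$$

As a quotient of a Hilbert seminorm, $\|\cdot\|_H$ is then an inner-product norm.

**Equivalence of the norms.** We use Hörmander's estimate [18] in two dual forms. For $\nu>0$ and compactly supported $\varphi$ with $\varphi,\bar\partial\varphi\in L^2$,

$$\nu\int|\varphi|^2e^{\nu|\omega|^2}\le\int|\bar\partial\varphi|^2e^{\nu|\omega|^2}. \tag{3.12}$$

Moreover, $\bar\partial$ has a linear right inverse on $L^2(D,e^{-\nu|\omega|^2})$ of norm at most $\nu^{-1/2}$. Both statements apply componentwise, so their constants do not depend on the number of components. Choose $\nu=C/\epsilon^2$ so large that $\sqrt\nu/2$ dominates both $\|\bar\partial\mathcal K\|_\infty$ and the constant $C/\epsilon$ in (3.10).

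A Neumann series with this right inverse solves

$$\bar\partial g+(\bar\partial\mathcal K)g=-(\bar\partial\mathcal L)x,\qquad \|g\|_{L^2(D)}\le e^{C/\epsilon^2}\|x\|.$$

Then $U=\mathcal Lx+\mathcal Kg$ satisfies (3.9). This proves the upper bound in (3.11).

For the lower bound, let $U$ be any representation of $x$. Choose a smooth radial cutoff $0\le\psi\le1$, compactly supported in $D$, with $\psi=1$ on $D\setminus D'$ and $|\nabla\psi|\le C/\epsilon$. Apply (3.12) to $\psi v$, and absorb the term $\psi\bar\partial v$ using (3.10). The result is

$$\|v\|_{L^2(D)}\le e^{C/\epsilon^2}|U|.$$

The Cauchy–Pompeiu formula for $\psi u$ reads

$$\beta x=-\frac1\pi\int_{D'}\frac{\bar\partial\psi}{\omega}\,u-\frac1\pi\int_D\frac{\psi\,\bar\partial u}{\omega}.$$

The function $\bar\partial\psi/\omega$ is radial, so the first integral is unchanged when an element of $\mathcal N$ is subtracted from $u$. Its norm is therefore at most $C|U|/\epsilon$. By (3.10), the second integral has norm at most $C\epsilon^{-2}\|v\|_{L^2(D)}$. Since $\beta\ge\epsilon$, (3.11) follows.

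**Contraction.** Suppose that $U$ represents $x$ and that $v(0)=0$. Put

$$U'(\omega)=\frac{U(\omega)-(\beta x,0)}{\omega}.$$

This function is holomorphic near $0$. It satisfies $\widetilde\Pi U'=U'$, $\mathcal K\bar\partial U'=0$ and

$$\mathcal AU'=\frac{x-(I-\omega T)x}{\omega}=Tx.$$

So $U'$ represents $Tx$. Division by $\omega$ maps both $\mathcal N$ and the constants into $\mathcal N$. Hence

$$|U'|\le(1+\epsilon/3)^{-1}|U|\le(1-\epsilon/4)|U|.$$

Finally, choose nearly minimizing representations of an $H$-orthonormal basis, and extend linearly to a map $x\mapsto U_x=(u_x,v_x)$. The form $|U_x|^2-\|x\|_H^2$ is positive semidefinite, and its trace can be made arbitrarily small. We may thus arrange that $(1-\epsilon/4)|U_x|\le(1-\epsilon/5)\|x\|_H$ for all $x$.

The condition $v_x(0)=0$ defines a subspace of codimension at most $m$, on which $\|Tx\|_H\le(1-\epsilon/5)\|x\|_H$. Lemma 2.1 and (3.11) prove Theorem 1.1(c). ∎

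### 3.3. Extremal

For small $\delta>0$, let $T$ be diagonal, with each point of $\delta(\mathbb Z+i\mathbb Z)$ in $2\le|\lambda|\le3$ as a simple eigenvalue. Then $n\ge\delta^{-2}$. Take $m=1$.

For $|\omega|\le1/6$, all singular values of $\widehat A(\omega)$ are at least $1/2$. For $|\omega|\ge1/6$, any two of them sum to at least $\delta/6$. Hence $\beta\ge\delta/12$. Taking $\omega=1/\lambda$, where $\lambda$ has a neighboring eigenvalue, gives $\beta\le\delta/2$.

Suppose that $\mathcal W<\infty$, and note that $\mathcal W\ge1$. The function

$$f(\omega)=\frac{\det(I-\omega T)}{\det(I-\omega E_{\rm TG})}=\det\big(I-\omega(I-\mathcal Q)T(I-\omega E_{\rm TG})^{-1}\big)$$

is holomorphic on the closed unit disc. Since $I-\mathcal Q$ has rank one,

$$|f|\le1+3(1+\mathcal W)(1+3\mathcal W)\le25\mathcal W^2.$$

Also $f(0)=1$, and $f$ has $n$ zeros of modulus at most $1/2$. Jensen's formula gives $2^n\le25\mathcal W^2$. As $n\ge1/(144\beta^2)$, this proves Theorem 1.1(d). ∎

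## 4. Transfer Operators

### 4.1. Spectral

Order the eigenvalues of $T$ by decreasing modulus. If $T$ is Hermitian with $0\preceq T\prec I$, then $\beta=1-\lambda_{m+1}$, and the eigenvector construction has $\mathcal W=1/\beta$. In this case the optimality suggested in [1] holds exactly.

It fails for nonsymmetric problems, even normal ones. Whenever the range of $P$ is $T$-invariant, the spectrum of $Q^\dagger TQ$ consists of $n-m$ eigenvalues of $T$. Therefore

$$\mathcal W\ge\frac1{1-|\lambda_{m+1}|}\qquad\text{if }|\lambda_{m+1}|<1. \tag{4.1}$$

Let $\Sigma$ be the cyclic shift and $r=1-n^{-2}$. The matrices $r\Sigma$ and $\frac r2(I+\Sigma)$ describe undamped and damped Jacobi relaxation for periodic upwind advection with weak reaction. In both cases, any $m+1$ eigenvalues include two at distance at least $rm/n$. Treating $|\omega|\le1/2$ and $|\omega|\ge1/2$ separately gives $\beta\ge rm/(4n)$. On the other hand, $|\lambda_{m+1}|$ equals $r$ in the first case and $r\cos(\pi\lceil m/2\rceil/n)$ in the second. Theorem 1.1(b) and (4.1) give the following iteration counts.

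| $T$ | any invariant coarse space | best transfer operators |
|---|---|---|
| $r\Sigma$ | at least $n^2$ | $O(n/m)$ |
| $\frac r2(I+\Sigma)$ | at least $n^2/(6m^2)$ | $O(n/m)$ |

Both matrices are normal, so the eigenvector operators minimize the Euclidean norm of one cycle. Their iteration count nevertheless exceeds the optimum by an unbounded factor.

Oblique projections are also needed in general. Take $T=(1-h^2)\operatorname{diag}(e^{ih},e^{-ih})$ with small $h>0$, and $m=1$. For orthogonal $\mathcal Q$, the scalar $Q^\dagger TQ$ has real part $(1-h^2)\cos h$, so $\mathcal W\ge2/(3h^2)$. Yet $\beta\ge\frac12(1-h^2)\sin h$, and hence $\mathcal W_*=O(1/h)$. By Theorem 1.1(b), this order is attained with $\|\mathcal Q\|\le\sqrt{1+t}$ for any fixed $t>0$.

### 4.2. Local

We turn to the locality requirement of [1]. Assign each unknown to a site of $\mathbb Z^d$, allowing several unknowns per site, and measure distances in the maximum norm. A matrix has *reach* $r$ if it couples only indices at distance at most $r$. Assume that $T$ has reach $1$ and that $\|T\|\le1$ in the Euclidean norm.

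Fix a target rate $\gamma\in(0,1]$ and put $L=\lceil23\,d\,3^d/\gamma\rceil$. For $a\in\mathbb Z^d$, define the *cell* $La+[0,L)^d$ and the *patch* $La+(-L,L)^d$. Let $J_a$ be extension by zero from the unknowns in the patch. The local counterpart of $\beta$ is the count

$$\mathfrak m(\gamma)=\sum_am_a,\qquad m_a=\max_{|\omega|=1}\#\big\{j:s_j\big(\widehat A(\omega)J_a\big)<\gamma\big\}.$$

In this subsection, $0\le m\le n$ is allowed, and $C_d$ denotes constants depending only on $d$.

**Theorem 4.1.** *Under these assumptions the following holds.*

*(a) If the rows of $P^\dagger$ have supports of diameter at most $L$ and $\mathcal W\le1/\gamma$, then $m\ge3^{-d}\,\mathfrak m(\gamma)$.*

*(b) There are transfer operators with $m\le C_d\,\mathfrak m(\gamma)$ and*
$$\|E_k\|\le2(1-c\gamma/2)^k\qquad(k\ge0).$$
*Each row of $P^\dagger$ and each column of $Q$ is supported in one cell. If the corresponding variables are placed in those cells, $P$ and $Q^\dagger$ have reach at most $C_d\gamma^{-1}\log(2/\gamma)$.*

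*(c) Use the operators of (b) with the sparse restriction $R=P^\dagger$, and let $\kappa=\|\widehat A^{-1}\|$. If $12\kappa\|E_k\|\le1$, the coarse matrix $R\widehat AP_k$ is invertible and the propagator (2.1) has norm at most $38\kappa\|E_k\|$.*

For $0<\varepsilon\le1/4$, a single cycle of depth $k=O(\gamma^{-1}\log(\kappa/\varepsilon))$ therefore reduces the error by the factor $\varepsilon$. It uses one exact coarse solve, with a matrix of reach at most $C_d(k+1)\gamma^{-1}\log(2/\gamma)$. Drawing coarse variables from local spectral problems follows the idea of spectral AMGe [21].

*Proof.* (a) Apply (2.2) to vectors supported in patch $a$. It shows that at least $m_a$ rows of $P^\dagger$ meet that patch. Each row meets at most $3^d$ patches.

(b) Let

$$\varphi_a(p)=\prod_{i=1}^d\cos\Big(\frac\pi2\Big(\frac{p_i}L-a_i\Big)\Big)$$

on patch $a$, and $\varphi_a=0$ elsewhere. Then $\sum_a\varphi_a^2=1$. The vector $(\varphi_a(p))_a$ is a tensor product of $d$ unit vectors, and it changes by at most $\pi d/(2L)$ between neighboring sites.

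Split $T$ into its $3^d$ block diagonals, each of norm at most $1$. This gives the commutator estimate

$$\Big(\sum_a\|(T\varphi_a-\varphi_aT)x\|^2\Big)^{1/2}\le\frac{3^d\pi d}{2L}\|x\|.$$

By Lemma 2.2(iii), $S_\gamma(\widehat A(e^{i\theta})J_a)$ has a periodic factor $F_a$ with $m_a$ rows and Lipschitz constant at most $6/\gamma$. Stack the blocks $F_aJ_a^H\varphi_a$ into one matrix $F$. Then $\|F\|\le1$ and $\operatorname{Lip}F\le6/\gamma$. By (2.4) and the choice of $L$,

$$\|x\|^2\le\|Fx\|^2+\frac{\pi^2}{\gamma^2}\sum_a\|\widehat A(e^{i\theta})\varphi_ax\|^2\le\|Fx\|^2+\frac{2\pi^2}{\gamma^2}\|\widehat A(e^{i\theta})x\|^2+\frac1{10}\|x\|^2.$$

Hence (3.1) holds with $\Lambda=6/\gamma$. Construct $B$ and $H$ by (3.2), (3.3) and (3.5), with $t=1$ and $N\le601/\gamma$.

Each of the $\mathfrak m(\gamma)$ rows of $B$ is supported within distance $2N$ of one patch, so it meets at most $C_d$ cells. By (3.3), $H$ has reach at most $C_dL$.

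In each cell, choose an orthonormal basis for the span of the restrictions of the columns of $B^H$. Collect these vectors in $Y$, and complete them cell by cell to a unitary matrix $[Y\ Q]$. Then $Y$ has at most $C_d\mathfrak m(\gamma)$ columns, and $\operatorname{range}Q\subset\ker B$.

The $H$-orthogonal projection onto $\operatorname{range}Q$ is

$$Q(Q^H+\Gamma Y^H),\qquad \Gamma=(Q^HHQ)^{-1}Q^HHY.$$

As in [22], we approximate the inverse by a polynomial. Since $I\preceq H\preceq2I$, the series

$$(Q^HHQ)^{-1}=\tfrac23\sum_{j\ge0}\big(I-\tfrac23Q^HHQ\big)^j$$

converges with ratio at most $1/3$. Keeping $O(\log N)$ terms gives a matrix $\widetilde\Gamma$ of reach at most $C_dL\log N$ with $\sqrt2\,\|\widetilde\Gamma-\Gamma\|\le1/(80N)$. Define

$$P^\dagger=Y^H,\qquad Q^\dagger=Q^H+\widetilde\Gamma Y^H,\qquad P=Y-Q\widetilde\Gamma.$$

These operators satisfy the duality relations and have the stated supports. Moreover, $\|\mathcal Q\|_H\le1+1/(80N)$. By (3.6), $\mathcal QT$ contracts $\operatorname{range}Q$ in the $H$-norm by the factor $1-1/(80N)\le1-c\gamma/2$. Returning to the Euclidean norm proves (b).

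(c) Let $G=\widehat A^{-1}P$. From $Q^\dagger\widehat AG=0$ we obtain

$$Q^\dagger G=XQ^\dagger G+Q^\dagger TP\,P^\dagger G.$$

Iterating $k$ times gives $(I-E_k)G=P_kP^\dagger G$. Therefore

$$(P^\dagger\widehat AP_k)(P^\dagger G)=I-\Theta,\qquad \Theta=P^\dagger\widehat AE_kG.$$

The rows of $P^\dagger$ are orthonormal, so $\|P\|=\|I-\mathcal Q\|\le3$. Also $\|\widehat A\|\le2$. Thus $\|\Theta\|\le6\kappa\|E_k\|\le1/2$, and the coarse matrix is invertible. Furthermore,

$$\|P_k(P^\dagger\widehat AP_k)^{-1}\|=\|(I-E_k)G(I-\Theta)^{-1}\|\le18\kappa.$$

The norm of (2.1) is at most $(1+36\kappa)\|E_k\|$. This is at most $38\kappa\|E_k\|$, because $\kappa\ge1/2$. ∎

## 5. Conclusions

For a fixed relaxation, the size of the coarse space is dictated by the number of modes that are slow at the same value of $\omega$. Modes with different temporal behavior can share coarse variables, because the relaxation history separates them. This yields a necessary and sufficient condition for uniform two-level convergence of bounded relaxations. For contractions it determines the optimal iteration count up to an absolute constant, and for contractive lattice stencils it leads to sparse transfer operators.

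The constants have not been optimized. All results concern two levels with an exact coarse solve and no Krylov acceleration. Whether the local construction can be applied recursively with bounded operator complexity remains open.
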